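# A Loss Function for the Bellman Quotient

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent state should keep every distinction that affects the consequences of actions, and no other. This target, the Bellman quotient, is usually computed by partition refinement or pairwise tests. Standard decoder-free losses miss it in stochastic environments, and recent experiments suggest that any average loss must trade rare cues against nuisance. We construct an average loss that makes no such trade. The *tangent loss* reads one trajectory and one real number per observation. It uses no decoder, stop-gradient, adversary or second sample. In every finite MDP, episodic or continuing, its risk is strongly convex, and with probability one over a random seed the level sets of its minimizer are exactly the Bellman quotient. None of its weights depends on rarity. A tuned episodic version has a sample bound that is independent of the nuisance, linear in the inverse cue rate, and exponential in the horizon. We also prove that its two costs, an unbounded unroll and exponential conditioning, are unavoidable. Every bounded decoder-free loss with a short unroll, including minibatch contrastive losses, either profits from nuisance or is indifferent to a delayed decisive cue. Every bounded single-trajectory loss can be exponentially insensitive to the quotient, even with a decoder and only one action.

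## 1 Introduction

A driver ignores a red light, enters the wrong lane, and pays for it a mile later. A good latent state records the light and omits the watermark on the camera image. We would like to obtain that state by writing down a loss and minimizing its average.

The known losses do not deliver it. Anonymous (2027) show experimentally that a budgeted predictive model keeps a cue of rate $\rho$ only if its reward term has weight of order $1/\rho$. They argue that average objectives set cue retention against nuisance removal. Their learner, CBQ, therefore uses pairwise tests, which need repeated visits to every observation. Dropping the decoder does not solve the problem. Jiang (2024) explains that latent prediction rewards an encoder for making its own targets easy, and shows that multi-step reward prediction can prefer a wrong model to the true one.

*Is there any average loss whose minimizer keeps every cue and discards all nuisance, in every stochastic environment and at every rarity?*

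We show that there is. The loss regresses the current code on a random nonlinear function of the next code. It corrects that target along the function's tangent line, using the rest of the trajectory. After this correction, distorting the next code moves the mean target only to second order, and the encoder loses more than it gains.

**Contributions.**

1. **A strongly convex loss for the quotient.** Its unique minimizer induces the Bellman quotient in episodic and continuing MDPs, with constants free of the horizon, rarity and nuisance (Theorem 1).
2. **A sample bound with no dependence on the number of observations.** One empirical minimization misfiles observations of total probability $\widetilde O(\log|\Phi|/n)$, for a candidate class $\Phi$. The constant is exponential in the horizon (Theorem 3).
3. **An impossibility theorem for short unrolls.** The suspected trade-off does hold for every bounded decoder-free loss that never joins a cue to its delayed reward (Theorem 4).
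4. **The price of delay.** A loss that gains nothing from nuisance can stake only an exponentially small amount on a delayed cue (Theorem 4). An exponential obstruction remains with decoders and without control (Theorem 5).

## 2 Related Work

**Losses for latent states.** Our target is the coarsest bisimulation of Givan et al. (2003). DeepMDP, SPR and MuZero approach it through short latent rollouts (Gelada et al., 2019; Schwarzer et al., 2021; Schrittwieser et al., 2020). Analyses of self-prediction rely on stop-gradients (Tang et al., 2023; Ni et al., 2024), which define an update rule but no risk by which to compare encoders. Freed et al. (2026) and Huang et al. (2026) develop variational objectives, and the latter prove that global optima are bisimulations. The identity code is also a bisimulation, so that conclusion alone does not remove nuisance. Mikulasch & Zenke (2026) identify signals among nuisance under distributional assumptions.

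**Double sampling.** The squared Bellman residual cannot be estimated without bias from one transition (Baird, 1995). Known remedies add a maximizing player (Antos et al., 2008) or a kernel between raw observations (Feng et al., 2019). We use neither.

**Elicitation.** The closest earlier result comes from economics. Chambers & Lambert (2021) construct strictly proper scores for a forecaster's beliefs about her own future beliefs, and observe that scoring each period separately fails. Read as a statement about representations, their result covers uncontrolled finite-horizon processes, with nested probability laws as codes. We treat actions and infinite horizons, reduce the code to a scalar, and prove convexity, rates and horizon lower bounds. Related joint scores appear in Fissler & Ziegel (2016) and Frongillo & Kash (2021).

**Borrowed techniques.** The tangent term is a Neyman-orthogonal correction (Chernozhukov et al., 2018), applied recursively as in doubly robust evaluation (Jiang & Li, 2016). Random scalar hashes simulate color refinement in graph networks (Amir et al., 2023; Bravo et al., 2024). Theorem 4 uses a discrete form of the envelope argument of Myerson (1981). Theorem 5 uses concavity of the Bayes risk (DeGroot, 1962).

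## 3 What Should a Loss Recover?

**Episodic model.** There are stages $h=1,\dots,H$, finite sets $\mathcal U_h$ of observations, called *atoms*, and one terminal atom at stage $H+1$. The action set $\mathcal A$ is finite. Rewards $R_h\in[0,1]$ have means $r_h(u,a)$, and the transition kernels are $P_h(\cdot\mid u,a)$. Episodes follow a behavior policy $\mu$ under which every atom has positive probability. The weights
$$\omega_h=\frac1{|\mathcal A|\,\mu_h(A_h\mid U_h)}$$
are logged and bounded by $W\ge1$. Uniform behavior has $\omega_h=1$. None of our guarantees involves $|\mathcal U_h|$, so in a POMDP the atoms may be entire histories.

**Continuing model.** Here the atom set, rewards, kernel and behavior do not depend on time. The first atom is drawn from a stationary law with full support.

**The target.** A *bisimulation* is a partition, stage by stage in the episodic model, in which atoms of one block have equal mean rewards and equal next-block probabilities under every action. The *Bellman quotient* is the coarsest bisimulation. We call its blocks *classes* and write $u\sim v$ for atoms in one class. *Nuisance* is any distinction within a class. Its dynamics are otherwise unrestricted and may depend on actions. Planning on the quotient gives an optimal policy.

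The quotient is *$\zeta$-separated* if any two inequivalent atoms of a stage differ by at least $\zeta\in(0,1]$ under some action, either in mean reward or in the total variation between their next-class laws.

**Latent objectives.** An encoder $f$ assigns codes $z_h=f_h(U_h)$. A *latent objective* with batch size $b$ is a function $\ell(\theta;\tau^1,\dots,\tau^b)\in[0,1]$ of a head $\theta$ and $b$ independent coded episodes $\tau=(z_h,A_h,R_h)_{h\le H}$. The code space and head space are arbitrary. The risk is the mean of $\ell$, minimized jointly over $\theta$ and $f$. We use this definition only under uniform behavior.

An objective is *$K$-neutral* if, in every environment with at most $K$ classes per stage, restricting to encoders that are constant on classes does not raise the infimum of the risk. It is *neutral* if this holds for all $K$. If an objective is not neutral, then in some environment every sufficiently accurate minimizer keeps nuisance.

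## 4 The Tangent Loss

**Random probes.** Fix a smooth function $B\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{i\in\mathbb Z}B(x-i)=1$. Choose a mesh $s\in(0,1]$ and an amplitude $\kappa\in(0,1/3]$. The *seed* $\xi$ is a family of independent uniform variables on $[-1,1]$. For each stage and action, set
$$c_{h,a}=\kappa\,\xi_{h,a},\qquad g_{h,a}(x)=\kappa\sum_{l\ge0}16^{-l}\sum_{i\in\mathbb Z}\xi_{h,a,l,i}\,B(2^lx/s-i).\tag{1}$$
Then $|c_{h,a}|+|g_{h,a}|\le1$. Moreover $c_{h,a}$, $g_{h,a}$ and the first three derivatives of $g_{h,a}$ are bounded in absolute value by
$$L=4\kappa s^{-3}\max_{0\le j\le3}\|B^{(j)}\|_\infty .$$
In the continuing model the same probes are used at all times.

**The code to be learned.** Put $\psi_{H+1}=0$ and
$$\psi_h(u)=\frac1{|\mathcal A|}\sum_a\Big[c_{h,a}r_h(u,a)+\sum_{u'}P_h(u'\mid u,a)\,g_{h,a}(\psi_{h+1}(u'))\Big].\tag{2}$$
In the continuing model with $L<1$, the right side is a contraction and $\psi$ is its fixed point. In both models $\psi$ takes values in $[-1,1]$. It is constant on classes, because the recursion preserves that property.

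**Algorithm 1** (tangent loss of one episode). The inputs are codes $z_h\in[-1,1]$ and a stage weight $\lambda\in(0,1]$.

1. Set $z_{H+1}=Y_{H+1}=0$.
2. For $h=H,\dots,1$, with $c=c_{h,A_h}$ and $g=g_{h,A_h}$, compute
$$Y_h=\omega_h\big[\,cR_h+g(z_{h+1})+g'(z_{h+1})(Y_{h+1}-z_{h+1})\,\big].\tag{3}$$
3. Return
$$\ell=\sum_{h=1}^H\lambda^{H-h}\,\big(z_h^2-2z_hY_h\big).\tag{4}$$

The minimization runs over every occurrence of the codes, including those inside $Y_h$. Writing $g_t=g_{t,A_t}$ and $c_t=c_{t,A_t}$, recursion (3) unrolls to
$$Y_h=\sum_{t\ge h}\Big(\prod_{i=h}^{t-1}\omega_i\,g_i'(z_{i+1})\Big)\,\omega_t\big[c_tR_t+g_t(z_{t+1})-z_{t+1}g_t'(z_{t+1})\big].\tag{5}$$
In the continuing model, (5) converges when $WL<1$ and defines $Y_h$. There we take $\lambda=1$ and $\ell=z_1^2-2z_1Y_1$.

**Why it works.** A squared prediction error rewards the encoder for shaping its target in two ways. The square of the target rewards low variance, and the cross term rewards agreement with the previous code. Loss (4) omits the square. The tangent term in (3) cancels the first-order effect of the cross term.

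## 5 Guarantees and Obstructions

Write $\mathcal L(f)$ for the mean tangent loss. Put $\|e\|^2=\sum_h\lambda^{H-h}\,\mathbb E\,e_h(U_h)^2$ in the episodic model and $\|e\|^2=\mathbb E\,e(U_1)^2$ in the continuing model.

### 5.1 Exact recovery at every rarity

**Theorem 1 (The minimizer is the quotient).** *In either model, suppose $\lambda WL\le1/3$.*

*(i) For every seed and every encoder $f$ with values in $[-1,1]$,*
$$\tfrac12\|f-\psi\|^2\le\mathcal L(f)-\mathcal L(\psi)\le\tfrac32\|f-\psi\|^2 .$$

*(ii) For almost every seed, the level sets of $\psi$ are exactly the classes of the Bellman quotient.*

*(iii) If $\lambda=1$ and $WL\le1/36$, then $|Y_h|\le1/11$. The second derivative of $\mathcal L$ in any direction $e$ lies between $\|e\|^2$ and $3\|e\|^2$.*

All three parts hold with $s=\lambda=1$ and $\kappa$ equal to a universal constant divided by $W$. This one setting serves every horizon, rarity and nuisance process. The minimizer uses exactly as many codes as the quotient has classes, although (4) contains no rate penalty. By (iii), the risk is also convex in the parameters of a linear encoder.

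**Corollary 2.** *For each $W$ there is one deterministic loss whose minimizer induces the Bellman quotient in all environments at once. Also, in the setting of Theorem 1(iii), each $Y_h$ has a bounded unbiased substitute that reads at most two transitions on average.*

### 5.2 Finite samples

Consider the episodic model with a $\zeta$-separated quotient that has at most $K$ classes per stage. Let $\Phi$ be a finite class of encoders with $K$ labels per stage, one of which induces the quotient. Let $\mathcal F$ consist of the encoders $v_h\circ\phi_h$, where $\phi\in\Phi$ and each $v_h$ maps labels to multiples of $1/n$ in $[-1,1]$.

**Theorem 3 (No dependence on nuisance).** *Let $\delta\in(0,1/2]$ and take*
$$\kappa=\frac13,\qquad s=\frac{\zeta\delta}{6HK^3|\mathcal A|},\qquad\lambda=\frac1{3WL}.$$
*Let $\hat f$ minimize the average tangent loss of $n$ independent episodes over $\mathcal F$. With probability at least $1-2\delta$, there are sets $\mathcal E_h\subseteq\mathcal U_h$ such that*
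$$u\sim v\iff|\hat f_h(u)-\hat f_h(v)|<s\qquad\text{for all }u,v\in\mathcal U_h\setminus\mathcal E_h,$$
*and*
$$\sum_h\Pr(U_h\in\mathcal E_h)\le\Lambda\,\frac{\log(2|\Phi|/\delta)+KH\log(2n+1)}n,\qquad\Lambda=\Big(\frac{2WHK|\mathcal A|}{\zeta\delta}\Big)^{O(H)}.$$

Conditional on an event of rate $\rho$, the misfiled fraction is at most this bound divided by $\rho$. No atom has to be seen twice. Stagewise regression also gives bounds free of the atom count. Here such a bound comes from a single minimization of a loss that does not depend on $\rho$.

### 5.3 What no loss can avoid

**The delayed traffic light.** Let $H\ge2$ and $\mathcal A=\{1,\dots,|\mathcal A|\}$ with $|\mathcal A|\ge2$.

- At stage one, a cue $c$ and a watermark $w$ are independent and uniform on $\{1,2\}$. The agent enters lane $p=1$ if its action equals $c$, and lane $p=0$ otherwise. The reward is zero.
- At stages $2,\dots,H-1$, action 1 pays one and keeps the lane with probability $\zeta$. Other actions pay zero and do not keep it. A lane that is not kept is redrawn uniformly from $\{0,1\}$.
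- At stage $H$, the reward is Bernoulli with mean $p$.

The quotient has two classes per stage and is $\zeta$-separated. The cue decides the first action with gap $\zeta^{H-2}$, which equals one when $\zeta=1$. Every atom–action pair has probability at least $1/(2|\mathcal A|^2)$.

The *stake* of an objective is the increase in its optimal risk in this environment when the first code is forbidden to depend on $c$. An objective is *short-sighted* if it is a sum of terms, none of which depends on both $z_1$ and $R_H$ of the same episode. This includes every loss whose terms read fewer than $H$ consecutive transitions of each episode.

**Theorem 4 (Nuisance versus delayed cues).** *Consider any latent objective with batch size $b$.*

*(a) If it is $2$-neutral, its stake is at most $b\,(\zeta/|\mathcal A|)^{H-2}$.*

*(b) If it is $K$-neutral for some $K\ge2$ and short-sighted, its stake is at most $b/(K-1)$. In particular, a neutral short-sighted objective has stake zero.*

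By (b), no choice of predictor, reward weight or negative samples makes a short-sighted objective recover the quotient in all environments. By Corollary 2, a random unroll of mean two suffices.

Part (a) is nearly attained. The loss of Theorem 3, averaged over seeds and rescaled to $[0,1]$, is neutral and has stake at least $(\zeta/(H|\mathcal A|))^{O(H)}$ (Appendix A.4). When $|\mathcal A|/\zeta\ge H\ge3$, the best stake of a neutral single-episode objective is therefore $(\zeta/|\mathcal A|)^{\Theta(H)}$.

One might attribute this decay to off-policy data, weak separation or the missing decoder. The last theorem removes all three. Its atom sets are very large, but its quotients are small.

**Theorem 5 (Exponential insensitivity without control).** *Let $T\ge3$, let $m\ge5$ be prime, and put $H=T-1+\lceil2\log_2m\rceil$. There is a family of one-action environments on common atom sets, with uniform occupancies, at most $m^3$ classes per stage and separation $1-2/m$, that has the following property.*

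*Take any parameter set, any loss in $[0,1]$ of a parameter and one raw episode, and any map from parameters to partitions of $\mathcal U_1$. In some member of the family, some parameter has excess risk at most $2^{4-T}$, yet its partition splits at least a quarter of the equivalent pairs or merges at least a quarter of the inequivalent pairs.*

Pairs here are ordered and may repeat an atom. With $m$ of order $T$, the quotient has $O(H^3)$ classes and separation $1-O(1/H)$.

**Plan of the proofs.** A Taylor expansion gives Theorem 1(i), and the series (5) gives (iii). Anti-concentration proves (ii) in the episodic model, while the continuing model requires differentiating the fixed point in the seed. For Theorem 4, nuisance lets an encoder misreport on chosen histories, and neutrality forbids any profit from doing so. For Theorem 5, we build a martingale of environments whose quotient changes exponentially many times.

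## 6 Discussion and Conclusion

**Consequences for loss design.** Rarity does not force an average objective to lose a cue. A loss that omits the squared target and adds the tangent correction has the Bellman quotient as its minimizer, so its held-out value can be used to compare encoders. The real limit is delay. The unroll must sometimes reach the delayed reward, and the signal can shrink exponentially along the way.

**Scope.** Theorem 1(iii) and Theorem 3 use different parameters. We do not prove convexity for the latter, whose tuning needs bounds on $K$ and $\zeta$. Both use logged propensities. The obstructions concern bounded losses that are minimized once. They do not apply to stop-gradient iterations, saddle-point methods or CBQ. We report no experiments.

## Appendix A. Proofs

### A.1 Quadratic growth and convexity

**Proof of Theorem 1(i).** Let $e=f-\psi$, and let $\beta_h(u)=\mathbb E[Y_h\mid U_h=u]-\psi_h(u)$ be the bias of the target. Both vanish at stage $H+1$. A superscript $+$ denotes the stage-$(h+1)$ function evaluated at $U_{h+1}$.

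The weight $\omega_h$ turns the behavior average over actions into the uniform average in (2). By the Markov property we may replace $Y_{h+1}$ in (3) by $\psi^++\beta^+$. Hence
$$\beta_h(u)=\mathbb E\Big[\omega_h\big\{g_h(f^+)+g_h'(f^+)(\psi^+-f^+)-g_h(\psi^+)+g_h'(f^+)\beta^+\big\}\,\Big|\,U_h=u\Big].$$
The first three terms in braces form a Taylor remainder of size at most $L(e^+)^2/2$. Therefore
$$\mathbb E|\beta_h|\le WL\big(\tfrac12\,\mathbb E\,e_{h+1}^2+\mathbb E|\beta_{h+1}|\big).$$
Put $D=\sum_h\lambda^{H-h}\,\mathbb E|\beta_h|$. Summing over stages gives
$$D\le\lambda WL\big(\tfrac12\|e\|^2+D\big).$$
In the continuing model, stationarity gives the same inequality for the finite number $D=\mathbb E|\beta|$. Since $\lambda WL\le1/3$, we obtain $D\le\|e\|^2/4$.

Expanding (4),
$$\mathcal L(f)=\|e\|^2-\|\psi\|^2-2\sum_h\lambda^{H-h}\,\mathbb E[f_h\beta_h],$$
with a single summand in the continuing model. The last term has size at most $2D\le\|e\|^2/2$. In particular $\mathcal L(\psi)=-\|\psi\|^2$, and the claim follows. ∎

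**Proof of Theorem 1(iii).** Put $M=3WL\le1/12$. The $j$-th term of (5) is a product of $j$ factors, each depending on one code. On $[-1,1]$, each factor and its first two derivatives are bounded by $M$. For the last factor this follows from $(g-xg')'=-xg''$ and $(g-xg')''=-g''-xg'''$. Thus $|Y_h|\le\sum_{j\ge1}M^j\le1/11$.

Multiply the $j$-th term by $z_h$. The second derivative of the product in direction $e$ has size at most
$$M^j\Big(\sum_{i=h}^{h+j}|e_i(U_i)|\Big)^2\le(j+1)M^j\sum_{i=h}^{h+j}e_i(U_i)^2 .$$
Take expectations and sum over $h$, or use stationarity. The result is at most $(j+1)^2M^j\|e\|^2$. Moreover
$$\sum_{j\ge1}(j+1)^2M^j=\frac{1+M}{(1-M)^3}-1<\frac12 .$$
So the terms $z_h^2$ contribute $2\|e\|^2$ to the second derivative of $\mathcal L$, and the terms $-2z_hY_h$ contribute at most $\|e\|^2$ in absolute value. ∎

### A.2 Separation of classes: episodic model

Suppose the distinct points of a finite set are at least $2^{1-l}s$ apart. Then each point has a *private bump* at level $l$: a function $B(2^lx/s-i)$ that is at least $1/2$ at that point and zero at all the others. Indeed, at most two bumps are nonzero at any point, they sum to one, and each vanishes outside an open interval of length $2^{1-l}s$.

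**Lemma 6.** *Suppose the quotient is $\zeta$-separated with at most $K$ classes per stage. Condition on the seeds of the stages after $h$, and suppose the values of $\psi_{h+1}$ on distinct classes are at least $2^{1-l}s$ apart. Then, for inequivalent $u,v\in\mathcal U_h$ and any $x>0$,*
$$\Pr\big(|\psi_h(u)-\psi_h(v)|<x\big)\le\frac{2\cdot16^lK|\mathcal A|}{\kappa\zeta}\,x .$$

*Proof.* The difference is a linear form in the independent stage-$h$ seeds. If the mean rewards differ by at least $\zeta$ under action $a$, the coefficient of $\xi_{h,a}$ has size at least $\kappa\zeta/|\mathcal A|$.

Otherwise, under some action the probabilities of some next class differ by at least $\zeta/K$. The seed of that class's private bump then has a coefficient of size at least $\alpha=\kappa16^{-l}\zeta/(2K|\mathcal A|)$.

In both cases, condition on all other seeds. The difference is then uniform on an interval of length at least $2\alpha$, so the probability is at most $x/\alpha$. ∎

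**Proof of Theorem 1(ii), episodic model.** A finite environment satisfies the first hypothesis of Lemma 6 for some $K$ and $\zeta>0$. We argue backward from the terminal atom. If $\psi_{h+1}$ is injective on classes, the second hypothesis holds for some $l$. Letting $x\to0$ shows that $\psi_h$ is almost surely injective on classes. ∎

### A.3 Separation of classes: continuing model

**Proof of Theorem 1(ii), continuing model.** For a partition $\Pi$ and a level $l$, let $E$ be the event that the level sets of $\psi$ are the blocks of $\Pi$ and its distinct values are at least $2^{1-l}s$ apart. Countably many such events cover the seed space.

It suffices to show that $\Pr(E)>0$ forces $\Pi$ to be a bisimulation. In that case $\Pi$ refines the quotient. Since $\psi$ is constant on classes, the two are then equal.

Let $x$ be the finite vector formed by the reward seeds and by the level-$l$ seeds whose bumps meet $[-1,1]$. By Fubini's theorem, we can fix all other seeds so that the section of $E$ has positive Lebesgue measure in $x$. By the implicit function theorem, $\psi$ is continuously differentiable in $x$.

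For $u,v$ in one block of $\Pi$, the function $\psi(u)-\psi(v)$ vanishes on this section. The gradient of a $C^1$ function vanishes almost everywhere on its zero set. Fix a point of the section, interior to the seed cube, at which all these gradients vanish.

Let $V$ be the space of functions that are constant on the blocks of $\Pi$. At the chosen point, every directional derivative $\dot\psi$ lies in $V$. Write $r_a=r(\cdot,a)$ and let $P_a$ be the transition matrix of action $a$. Differentiating (2) gives
$$\dot\psi=\frac1{|\mathcal A|}\sum_a\Big[\dot c_a\,r_a+P_a\big(v_a+g_a'(\psi)\,\dot\psi\big)\Big],\qquad v_a=\dot g_a\circ\psi .\tag{6}$$
Because each value of $\psi$ has a private bump, the tuple $v=(v_a)$ can be any element of $V^{\mathcal A}$.

First take $\dot c=0$. Equation (6) determines $\dot\psi$ linearly from $v$, with $\|\dot\psi\|_\infty\le\|v\|_\infty/(1-L)$. The linear map
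$$v\mapsto\big(v_a+g_a'(\psi)\dot\psi\big)_a$$
sends $V^{\mathcal A}$ into itself. It differs from the identity by at most $L/(1-L)\le1/2$ in operator norm, so it is onto. By (6), $\sum_aP_aw_a\in V$ for every $w\in V^{\mathcal A}$. Hence $P_aV\subseteq V$ for each action.

Now take $v=0$, and let $\dot c$ be nonzero at a single action $a$. Every term of (6) other than $\dot c_ar_a$ lies in $V$, so $r_a\in V$. The inclusions $P_aV\subseteq V$ and $r_a\in V$ say that $\Pi$ is a bisimulation. ∎

**Proof of Corollary 2.** Use the parameters of Theorem 1(iii). Let a code be a measurable function from seeds to $[-1,1]$, identified up to null sets, and average the loss over the seed. By part (i), the unique minimizer assigns to $u$ the function $\xi\mapsto\psi(u)$. By part (ii), two atoms receive the same function exactly when they are equivalent. This holds in every environment.

For the second claim, draw $J$ independently with $\Pr(J\ge j)=2^{1-j}$, so that $\mathbb EJ=2$. Keep the first $J$ terms of (5) and multiply the $j$-th by $2^{j-1}$. The result is unbiased and bounded by $\sum_{j\ge1}2^{j-1}12^{-j}=1/10$. ∎

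### A.4 The sample bound

**Proof of Theorem 3.** Apply Lemma 6 backward with $l=0$ and $x=2s$. There are at most $HK^2/2$ pairs of classes in total. So, except with probability
$$\frac{2sHK^3|\mathcal A|}{\kappa\zeta}=\delta,$$
distinct classes have $\psi$-values at least $2s$ apart at every stage. Fix such a seed.

Now $3WL=1/\lambda\ge1$. Substitute (5) into (4). This produces at most $H^2$ weighted products. A product from stage $h$ consists of $z_h$, the weight $\lambda^{H-h}$, and at most $H-h+1$ factors that are bounded, with their derivatives, by $3WL$. So each weighted product and each of its partial derivatives is bounded by $3WL$. It follows that $|\ell|$ and all $|\partial\ell/\partial z_i|$ are at most $G=8H^2WL$.

Let $Z_f$ be the loss of $f$ minus the loss of $\psi$ on one episode. Then $|Z_f|\le2G$, and by Cauchy–Schwarz,
$$\mathbb EZ_f^2\le C_0\|f-\psi\|^2,\qquad C_0=G^2H\lambda^{-H}.$$
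Put $\Gamma=\log(2|\mathcal F|/\delta)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ the empirical mean of every $Z_f$ is within
$$\sqrt{2C_0\|f-\psi\|^2\,\Gamma/n}+4G\Gamma/n\ \le\ \tfrac14\|f-\psi\|^2+6C_0\Gamma/n$$
of its expectation. Empirical optimality of $\hat f$ and Theorem 1(i) then give
$$\|\hat f-\psi\|^2\le7\min_{f\in\mathcal F}\|f-\psi\|^2+48\,C_0\Gamma/n .$$
Since $\Phi$ contains the quotient, the minimum is at most $H/n^2\le C_0\Gamma/n$.

Let $\mathcal E_h=\{u:|\hat f_h(u)-\psi_h(u)|\ge s/2\}$. Outside this set, equivalent atoms have codes less than $s$ apart, and inequivalent atoms have codes more than $s$ apart. By Markov's inequality,
$$\sum_h\Pr(U_h\in\mathcal E_h)\le\frac{220\,C_0\Gamma}{\lambda^Hs^2n}.$$
Finally, $|\mathcal F|\le|\Phi|(2n+1)^{KH}$ and $1/\lambda=O(Ws^{-3})$. ∎

**The stake of this loss.** Take $W=1$, $K=2$ and $\delta=1/2$, and average the loss over seeds. It is neutral by Theorem 1(i). In the delayed traffic light, the two cues have $\psi$-values at least $2s$ apart with probability at least $1/2$ over the seed. For each such seed, a first code that ignores the cue has mean squared error at least $s^2$. Its excess risk is therefore at least $\lambda^Hs^2/4$. Rescaling the loss to $[0,1]$ divides this by at most $2G$, which leaves $(\zeta/(H|\mathcal A|))^{O(H)}$.

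### A.5 Nuisance versus delayed cues

**Proof of Theorem 4.** Let $\pi=(\zeta/|\mathcal A|)^{H-2}$ be the probability that the first lane is never redrawn. In case (a), put $K=2$ and $S=b\pi$. In case (b), put $S=b/(K-1)$. We show that the stake is at most $S$.

*Step 1: weakening the cue.* Allow lanes in the grid $\mathcal G=\{0,\iota,2\iota,\dots,1\}$, where $\iota=1/(K-1)$. Let $\delta_p$ be the point mass at lane $p$, and put $\bar\nu_a=\frac12\sum_c\delta_{\mathbf 1\{a=c\}}$. Define $M_{\varepsilon,t}$ by changing the law of the first lane, given cue $c$ and action $a$, to
$$(1-\varepsilon)\big[t\,\delta_{\mathbf 1\{a=c\}}+(1-t)\bar\nu_a\big]+\varepsilon\,\mathrm{Unif}(\mathcal G).$$
This environment has at most $K$ classes per stage.

Call an encoder *plain* if it reads only the cue at stage one and only the lane afterward. Let $o_\varepsilon(t)$ be the infimum of the risk over heads and plain encoders. Encoders that are constant on classes are plain. By neutrality, $o_\varepsilon(t)$ is therefore the optimal risk in $M_{\varepsilon,t}$, and also in every extension of it by nuisance.

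The traffic light is $M_{0,1}$. Feed its watermark to a plain encoder in place of the cue. The resulting coded episode has the law that this encoder produces in $M_{0,0}$. So the stake is at most $o_0(0)-o_0(1)$. Since $|o_\varepsilon(t)-o_0(t)|\le b\varepsilon$, it suffices to prove $o_\varepsilon(0)\le o_\varepsilon(1)+S$ for each $\varepsilon>0$.

*Step 2: linearizing the risk.* Fix $\varepsilon>0$ and $t\in[0,1]$. Take a head $\theta$ and a plain encoder whose risk is within $\eta$ of $o_\varepsilon(t)$. Let $Q$ be the law of their coded episode, and define
$$I(\tau)=\sum_{i=1}^b\mathbb E\,\ell(\theta;\tau^1,\dots,\tau^{i-1},\tau,\tau^{i+1},\dots,\tau^b)\in[0,b],$$
where the other episodes are drawn from $Q$. By Taylor's theorem, replacing $Q$ by another law $Q'$ changes the risk by
$$\int I\,d(Q'-Q)+\text{an error of size at most }b^2\|Q'-Q\|_1^2.\tag{7}$$

For $x=(c,a)$ and $p,p'\in\mathcal G$, consider an episode that begins with $x$ and lane $p'$, with one change: if the lane is never redrawn, the last reward has mean $p$. Let $V_x(p',p)$ be the mean of $I$ over such episodes. It is affine in $p$:
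$$V_x(p',p)=\alpha_x(p')+p\,\gamma_x(p'),\qquad|\gamma_x(p')|\le b\pi .$$
If the objective is short-sighted, the terms of $I$ that involve $R_H$ do not involve $z_1$. In that case $\gamma_x$ does not depend on $c$.

*Step 3: nuisance permits misreporting.* Extend the atoms by a flag. When the episode begins with $x$ and lane $p$, the flag is raised with some fixed probability. It is lowered at the first redraw. The flag affects neither rewards nor lanes, so it is nuisance.

Since $\varepsilon>0$, for small $\eta$ we can make the overall probability of raising the flag equal to $\sqrt\eta$. Encode flagged atoms as if their lane were $p'$. By Step 1, this lowers the risk by at most $\eta$. Then (7) gives
$$V_x(p,p)\le V_x(p',p)+O(\sqrt\eta).\tag{8}$$
Here and below, the implied constants depend only on $b$ and $K$.

Put $v_x(p)=V_x(p,p)$. Applying (8) in both directions to adjacent lanes yields
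$$\iota\,\gamma_x(p+\iota)-O(\sqrt\eta)\le v_x(p+\iota)-v_x(p)\le\iota\,\gamma_x(p)+O(\sqrt\eta).$$
Sum along the grid. Up to $O(\sqrt\eta)$, the number $J_x=v_x(1)-v_x(0)$ lies between
$$\iota\sum_{p>0}\gamma_x(p)\qquad\text{and}\qquad\iota\sum_{p<1}\gamma_x(p).$$
Both endpoints have size at most $b\pi$. In case (b), they do not depend on $c$ and differ by at most $2\iota b$. In either case, for every action $a$,
$$|J_{(1,a)}-J_{(2,a)}|\le2S+O(\sqrt\eta).\tag{9}$$

*Step 4: varying the strength of the cue.* Keep the head and the encoder, and change $t$ to $t'$. The linear term in (7) equals
$$(t'-t)\,\frac{1-\varepsilon}{4|\mathcal A|}\Big[\big(J_{(1,1)}-J_{(2,1)}\big)+\big(J_{(2,2)}-J_{(1,2)}\big)\Big].$$
The error is at most $4b^2(t'-t)^2$. Apply (9) and let $\eta\to0$ to obtain
$$o_\varepsilon(t')\le o_\varepsilon(t)+S|t'-t|+4b^2(t'-t)^2 .$$
This holds for all $t$ and $t'$. Summing along increasingly fine partitions of $[0,1]$ gives $o_\varepsilon(0)\le o_\varepsilon(1)+S$. ∎

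### A.6 Exponential insensitivity

**Proof of Theorem 5.** Let $\mathbb F$ be the field with $m$ elements. A *slot* holds an element of $\mathbb F^2$.

*Step 1: atoms and rewards.* The atom at stage $T$ is a single slot. It persists through stage $H$, and the rewards at stages $T,\dots,H$ spell out its contents in binary. Earlier rewards are zero.

An atom at stage $h<T$ consists of $2^{T-1-h}$ *registers*. Register $j$ occupies slots $2j-1$ and $2j$, whose contents we call $\alpha=(\alpha_1,\alpha_2)$ and $y=(y_1,y_2)$. The first atom is uniform.

*Step 2: transitions.* Each register has two keys $k,k'\in\mathbb F$ and is in one of three modes. Given the atom, the registers produce independent outputs in $\mathbb F^2$.

- In *off* mode, the output is uniform.
- In *curve* mode, it is $(x,\ \alpha_1x+\alpha_2x^2+y_2+k)$ with $x$ uniform on $\mathbb F$.
- In *point* mode, it is the same expression with $x=y_1+k'$.

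For fixed $\alpha$, the point-mode output is a bijective function of $y$.

The output of register $j$ at stage $h$ is written into slot $j$ at stage $h+1$, with one exception. If that slot is the $y$-slot of a register in point mode, then $y$ is chosen, given that register's $\alpha$, so that its own output equals the value received.

A uniform register has a uniform output in every mode. So every stage has uniform occupancy.

*Step 3: a martingale of environments.* Start with all registers off, and draw all keys independently and uniformly. Let $\mathrm{Run}(0,j)$ do nothing. For $h\ge1$, let $\mathrm{Run}(h,j)$ do the following.

1. Switch register $j$ of stage $h$ to curve mode.
2. Call $\mathrm{Run}(h-1,2j-1)$.
3. Switch the same register to point mode.
4. Call $\mathrm{Run}(h-1,2j)$.

Execute $\mathrm{Run}(T-1,1)$. Record the environment each time a stage-one register enters point mode. This gives $M_1,\dots,M_N$ with $N=2^{T-2}$. The family consists of all their realizations.

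Each switch changes only the kernel of stage $h$. In particular, at line 3 the register feeding the $y$-slot is still off, so that slot is uniform under either writing rule. Each switch also brings one unused key into use. Averaging curve mode over $k$ gives off mode, and averaging point mode over $k'$ gives curve mode. The episode law is linear in any single kernel. Therefore the episode laws of $M_1,\dots,M_N$ form a martingale with respect to the keys used so far.

*Step 4: the quotients.* From stage $T$ on, the class is the string of remaining rewards. Distinct classes there are 1-separated.

When $M_i$ is recorded, each stage $h<T$ has exactly one register whose call is in progress. Call it *active*. We claim that the class of an atom is the output law of its active register. Thus the class is $(\alpha,y_2)$ in curve mode, and it is the output point in point mode.

We argue backward in $h$. At stage $T-1$, the next class is the output. At an earlier stage there are two cases.

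- The next active register is in curve mode. Then the present output fills its $\alpha$-slot, and its $y$-slot is independently uniform. The next class is the output together with an independent uniform element of $\mathbb F$.
- The next active register is in point mode. Then the next class is the present output, by the exceptional writing rule.

In each case, the total variation between two next-class laws equals that between the two output laws. This proves the claim.

There are thus at most $m^3$ classes per stage. Distinct curves share at most two points, so the separation is at least $1-2/m$. At stage one, the class $X_i$ in $M_i$ is a uniform function of register $i$ with $m^2$ values. For fixed keys, $X_i$ and $X_{i+1}$ are independent.

*Step 5: one parameter is nearly optimal twice.* Let $\mathcal R_i$ be the risk in $M_i$, and let $o_i\in[0,1]$ be its infimum. Choose $\theta_i$ as a function of $M_i$ so that $\mathcal R_i(\theta_i)\le o_i+2^{3-T}$. By the martingale property,
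$$\sum_{i<N}\mathbb E\big[\mathcal R_{i+1}(\theta_i)-o_{i+1}\big]=\sum_{i<N}\mathbb E\big[\mathcal R_i(\theta_i)-o_{i+1}\big]\le1+(N-1)2^{3-T}.$$
Since $1/(N-1)\le2^{3-T}$, there are an index $i$ and a choice of keys for which $\theta_i$ has excess risk at most $2^{4-T}$ in both $M_i$ and $M_{i+1}$.

Suppose both error rates of its partition were below $1/4$ in both environments. Draw first atoms $u$ and $v$ independently and uniformly. Then draw $w$ uniformly subject to $X_i(w)=X_i(u)$ and $X_{i+1}(w)=X_{i+1}(v)$. By independence of $X_i$ and $X_{i+1}$, the pair $(u,w)$ is a uniform equivalent pair of $M_i$, and $(w,v)$ is a uniform equivalent pair of $M_{i+1}$. By transitivity, the partition merges $u$ and $v$ with probability greater than $1/2$.

On the other hand, $u$ and $v$ are equivalent in $M_i$ with probability $m^{-2}$. So they are merged with probability less than $m^{-2}+1/4<1/2$. This contradiction proves the theorem. ∎
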